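# Relations Between Eigenvalues and the Convergence Curves of Galerkin and Norm-Minimizing Iterative Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** GMRES can produce any nonincreasing convergence curve with any nonzero eigenvalues, if the eigenvectors may be arbitrarily ill conditioned. We determine how ill conditioned they have to be. Given a positive nonincreasing curve over $k$ steps and a set of at least $k+1$ nonzero eigenvalues, we consider the least eigenvector condition number of a diagonalizable matrix that generates the curve. Up to factors polynomial in $k$, it equals an explicit quantity minimized over sequences of $k+1$ eigenvalues. The factors depend neither on the spectrum nor on the order of the matrix. The proof shows that every normal problem is equivalent, within such factors, to a bidiagonal problem whose Galerkin process identifies one eigenvalue per step. This describes, to the same accuracy, all GMRES or MINRES curves of a given nonsingular normal matrix. Deciding whether a curve and a spectrum are compatible is shown to be NP-hard, even for positive eigenvalues and even approximately. We also show that, for diagonalizable matrices, each sufficiently pronounced and well separated plateau requires its own outlying eigenvalue, and that, for Hermitian positive definite matrices, each high peak requires its own small eigenvalue. Exact arithmetic is assumed throughout.

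**Key words.** GMRES, MINRES, Arnoldi, peaks and plateaus, prescribed convergence, eigenvector condition number

**AMS subject classifications.** 65F10, 65F18, 68Q17

## 1. Introduction

The Arnoldi (FOM) and GMRES algorithms are the Galerkin and norm-minimizing Krylov methods for a nonsingular linear system

$$Ax=b. \tag{1}$$

For Hermitian matrices they become the Lanczos and MINRES algorithms. The GMRES residual $r_j^G$ is the shortest vector $\varphi(A)r_0$ with $\deg\varphi\le j$ and $\varphi(0)=1$. Let $\rho_j$ be the norm of the Galerkin residual, with $\rho_j=\infty$ if the iterate does not exist. Building on Brown [6], Cullum and Greenbaum [8] obtained a relation that can be written as

$$\|r_j^G\|^{-2}=\sum_{i=0}^{j}\rho_i^{-2}; \tag{2}$$

see also [7]. It matches the peaks of one convergence curve with the plateaus of the other. In their experiments they also observed that peaks and plateaus coincided with the identification of particular eigenvalues. Relation (2) does not explain this, since it does not involve the eigenvalues.

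Without further assumptions, no explanation is possible. Greenbaum, Pták, and Strakoš [12] showed that every nonincreasing curve occurs with every nonzero spectrum, and the matrices that achieve this are parametrized in [1]. Normal matrices also generate every such curve if the spectrum is left free [13]. Likewise, the conjugate gradient residual norms can be prescribed if the spectrum is free [14, 19]. The remaining question is which curves occur when the eigenvalues are given *and* the eigenvectors are well conditioned.

Much is known about a single step. There are exact formulas for $\|r_j^G\|$ as ratios of sums over subsets of the spectrum [10, 20], and worst-case estimates for normal matrices [16]. Closest to our work is that of Ipsen [15], who estimates $\|r_j^G\|$ for a normal matrix in terms of $j+1$ selected eigenvalues. The selection is made afresh for each $j$, so it does not show how the values at different steps constrain one another. There are also asymptotic results for given families of right-hand sides [4], and bounds showing that convergence of Ritz values accelerates GMRES [24].

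In this paper we treat the whole curve. Let $f_0\ge\cdots\ge f_k>0$, let $n=k+1$, and let $\Lambda\subset\mathbb C\setminus\{0\}$ have at least $n$ points. Consider all diagonalizable matrices $A$ with eigenvalues in $\Lambda$ for which some $r_0$ gives $\|r_j^G\|=f_j$, $0\le j\le k$. Let $K(f,\Lambda)$ be the infimum of $\kappa(V)=\|V\|\,\|V^{-1}\|$ over their eigenvector matrices $V$. Our main result is

$$n^{-4}D(f,\Lambda)\le K(f,\Lambda)\le 4n^{15/2}D(f,\Lambda). \tag{3}$$

Here $D(f,\Lambda)$ is the infimum, over sequences of $n$ distinct points of $\Lambda$, of a quantity computed by one scalar recurrence. Nothing is assumed about gaps, clusters, or the location of the spectrum.

The main step is to show that, for a normal matrix, one ordering of the eigenvalues serves for all steps at once. Within polynomial factors, GMRES then behaves as it would on a problem whose Ritz values are exact eigenvalues, acquired one at a time. Relation (2), applied to that problem, gives the curve. The ordering comes from a coupling theorem of Lyons [17] for determinantal measures.

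In §2 we introduce the model problem, and in §3 we show that it represents all normal problems. In §4 we prove (3) and obtain an asymptotic closed form when the eigenvalues are only confined to a suitable compact set. In §5 we show that $K(f,\Lambda)$ is NP-hard to approximate. In §6 we return to the observation in [8] and count eigenvalues from plateaus and, in the Hermitian case, from peaks.

## 2. A bidiagonal model problem

Fix $k\ge1$ and $n=k+1$. Vectors and matrices of order $n$ are indexed from $0$ to $k$. We write $\mathcal P_k$ for the polynomials of degree at most $k$. Norms are Euclidean or spectral unless marked otherwise.

Let $\lambda=(\lambda_0,\dots,\lambda_k)$ be a sequence of distinct nonzero numbers, and define the Newton polynomials

$$\omega_j(z)=\prod_{i=0}^{j-1}(1-z/\lambda_i).$$

Each $\varphi\in\mathcal P_k$ has an expansion $\varphi=\sum_jc_j\omega_j$, and $\varphi(0)=\sum_jc_j$. For a positive sequence $t=(t_0,\dots,t_k)$, put $\|\varphi\|_t^2=\sum_jt_j^2|c_j|^2$. By the Cauchy–Schwarz inequality,

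$$\min_{\deg\varphi\le j,\ \varphi(0)=1}\|\varphi\|_t=z_j,\qquad z_j\equiv\Big(\sum_{i=0}^jt_i^{-2}\Big)^{-1/2}. \tag{4}$$

With $\underline t_j\equiv\min_{i\le j}t_i$, we have

$$z_j\le\underline t_j\le\sqrt n\,z_j. \tag{5}$$

Now let $w\in\mathbb C^n$ have nonzero entries, and set $\tau_j=w_j\omega_j(\lambda_j)$ and $t_j=|\tau_j|$. Every positive sequence $t$ arises in this way. The matrix $L$ with entries $L_{qp}=w_q\omega_p(\lambda_q)/\tau_p$ is unit lower triangular, and

$$\big(w_q\varphi(\lambda_q)\big)_{q=0}^k=Ly,\qquad y_j=\tau_jc_j,\qquad\|y\|=\|\varphi\|_t. \tag{6}$$

Since $z\omega_j=\lambda_j(\omega_j-\omega_{j+1})$, the matrix $B=L^{-1}\operatorname{diag}(\lambda)L$ is lower bidiagonal. By (6), $\varphi(B)\tau_0e_0=y$. For the system with matrix $B$ and initial residual $\tau_0e_0$, the Ritz values at step $j$ are $\lambda_0,\dots,\lambda_{j-1}$, the Galerkin residual norm is $t_j$, and the GMRES residual norm is $z_j$. Thus (4) is relation (2) for the model problem.

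For $0\le p<q\le k$, define

$$\Omega_{pq}=\frac{\min\Big\{\prod_{i=p}^{q-1}|\lambda_q-\lambda_i|,\ \prod_{i=p+1}^{q}|\lambda_p-\lambda_i|\Big\}}{\prod_{i=p}^{q-1}|\lambda_i|}.$$

We call $t$ *admissible* for $\lambda$ if

$$t_q\le n^{3/2}\,\Omega_{pq}\,t_p\qquad\text{for all }p<q. \tag{7}$$

These are linear inequalities in $\log t$. Since $\Omega_{p,p+1}=|1-\lambda_{p+1}/\lambda_p|$, an admissible sequence can rise steeply in one step only when an eigenvalue is followed by a much larger one. It must fall when an eigenvalue is followed by a very close one.

**LEMMA 1.** *For $p<q$,*

$$|L_{qp}|=\frac{t_q}{t_p}\,\frac{\prod_{i=p}^{q-1}|\lambda_i|}{\prod_{i=p}^{q-1}|\lambda_q-\lambda_i|},\qquad|(L^{-1})_{qp}|=\frac{t_q}{t_p}\,\frac{\prod_{i=p}^{q-1}|\lambda_i|}{\prod_{i=p+1}^{q}|\lambda_p-\lambda_i|}. \tag{8}$$

*Hence $t$ is admissible if and only if all entries of $L$ and $L^{-1}$ have modulus at most $n^{3/2}$. In that case $\|L\|,\|L^{-1}\|\le n^{5/2}$.*

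*Proof.* The first formula follows from $\omega_q(\lambda_q)=\omega_p(\lambda_q)\prod_{i=p}^{q-1}(1-\lambda_q/\lambda_i)$. For the second, the divided difference formula gives

$$c_q=\prod_{i<q}(-\lambda_i)\sum_{p\le q}\frac{\varphi(\lambda_p)}{\prod_{i\le q,\,i\ne p}(\lambda_p-\lambda_i)}.$$

Comparing with (6), we find

$$(L^{-1})_{qp}=\frac{\tau_q\prod_{i<q}(-\lambda_i)}{w_p\prod_{i\le q,\,i\ne p}(\lambda_p-\lambda_i)}.$$

Now substitute $w_p\prod_{i<p}(\lambda_p-\lambda_i)=\tau_p\prod_{i<p}(-\lambda_i)$. The larger of the two numbers in (8) is $t_q/(t_p\Omega_{pq})$, which gives the remaining statements. □

## 3. Normal matrices and the ordering of the eigenvalues

We now look for an ordering of the eigenvalues that makes the scaled Newton basis of the Krylov space well conditioned. Greedy orderings are used for related purposes in the Newton basis implementation of GMRES [3] and in the Hessenberg process with pivoting [22]. In the non-Archimedean setting, Bhargava's greedy orderings [5] give exactly orthogonal Newton bases. Over $\mathbb C$, the usual partial pivoting bound is exponential in $k$, so we use a random ordering instead.

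Let $Q$ be an $N\times n$ matrix with orthonormal columns, and let $Q_j$ consist of its first $j$ columns. We write $X[S]$ for the submatrix of $X$ formed by the rows in $S$. By the Cauchy–Binet formula, $|\det Q_j[S]|^2$ is a probability distribution on sets $S$ of size $j$. It is called the determinantal measure of the range of $Q_j$.

**LEMMA 2** (see [17]). *There are random sets $S_1\subset S_2\subset\cdots\subset S_n$ such that $\Pr(S_j=S)=|\det Q_j[S]|^2$ for every $j$ and every $S$ of size $j$.*

*Proof.* Lyons [17, Theorem 6.2] proves that, for subspaces $H\subset H'$ of $\mathbb C^N$, the determinantal measure of $H$ is stochastically dominated by that of $H'$. Equivalently, by Strassen's theorem, the two random sets can be coupled so that the first is contained in the second. Apply this to the ranges of $Q_j$ and $Q_{j+1}$, and draw $S_{j+1}$ from its conditional distribution given $S_j$. □

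The expectation in the next proof is a weighted form of a standard volume sampling calculation [2]. We also recall a related result of Shah and Urschel [23], that every nonsingular matrix has a row ordering with polynomial growth in Gaussian elimination. Here we need a bound that is independent of $N$.

**LEMMA 3.** *One can select and order $n$ nonzero rows of $Q$, and scale each to unit length, so that the resulting matrix $U$ has nonsingular leading $j\times j$ submatrices $U_j$ satisfying*

$$\sum_{j=1}^n\|U_j^{-1}\|_F^2\le n^3. \tag{9}$$

*Proof.* Let $a_i$ be the rows of $Q$, so that $\sum_i\|a_i\|^2=n$. Take the rows in the order in which they enter the sets of Lemma 2. With probability one, every $U_j$ is nonsingular. Let $Q_{j,l}$ be $Q_j$ with its $l$th column removed. If $S_j=S$, Cramer's rule gives

$$|\det Q_j[S]|^2\,\|U_j^{-1}\|_F^2=\sum_{i\in S}\|a_i\|^2\sum_{l=1}^j\big|\det Q_{j,l}[S\setminus\{i\}]\big|^2.$$

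Summing over the sets of positive probability and using Cauchy–Binet, we obtain

$$\mathbb E\,\|U_j^{-1}\|_F^2\le\sum_i\|a_i\|^2\sum_{l=1}^j\ \sum_{|S'|=j-1}|\det Q_{j,l}[S']|^2=nj.$$

The left side of (9) therefore has expectation at most $n^2(n+1)/2\le n^3$. □

**THEOREM 1.** *Let $A$ be a nonsingular normal matrix of any order.*

(a) *If $r_k^G\ne0$, there are distinct eigenvalues $\lambda_0,\dots,\lambda_k$ of $A$ and an admissible sequence $t$ such that*

$$n^{-2}\|\varphi\|_t\le\|\varphi(A)r_0\|\le n^{3/2}\|\varphi\|_t\qquad\text{for all }\varphi\in\mathcal P_k. \tag{10}$$

*In particular, $n^{-2}z_j\le\|r_j^G\|\le n^{3/2}z_j$ for $0\le j\le k$.*

(b) *For any distinct eigenvalues $\lambda_0,\dots,\lambda_k$ of $A$ and any admissible $t$, there is an $r_0$ for which $n^{-5/2}z_j\le\|r_j^G\|\le n^{5/2}z_j$, $0\le j\le k$.*

*Proof.* (a) After a unitary transformation, $A$ is diagonal. Since $r_k^G\ne0$ and $A$ is nonsingular, the vectors $r_0,\dots,A^kr_0$ are independent. Let $Q$ be their Arnoldi basis. Each $\varphi\in\mathcal P_k$ corresponds to a vector $x$ with $\varphi(A)r_0=Qx$, and $x_j=0$ for $j>\deg\varphi$.

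Select rows $i_0,\dots,i_k$ by Lemma 3. Put $\lambda_q=A_{i_qi_q}$ and $w_q=(r_0)_{i_q}/\|a_{i_q}\|$. Then $Ux=(w_q\varphi(\lambda_q))_q$. Since $U$ is nonsingular, the $w_q$ are nonzero and the $\lambda_q$ are distinct. With the notation of §2,

$$Ux=Ly.$$

Take $\varphi=\omega_p/\tau_p$, so that $y=e_p$. The corresponding $x$ vanishes beyond position $p$. The first $p+1$ equations show that its leading part is the last column of $U_{p+1}^{-1}$. Thus $R=U^{-1}L$ is upper triangular, and $\|R\|_F\le n^{3/2}$ by (9). The rows of $U$ are unit vectors, so every entry of $L=UR$ has modulus at most $n^{3/2}$.

Next, $L^{-1}U=R^{-1}$ is upper triangular. For $q\ge1$, row $q$ of $L^{-1}$ is therefore $(-uU_q^{-1},1,0,\dots,0)$, where $u$ consists of the first $q$ entries of row $q$ of $U$. Since $\|u\|\le1$,

$$\|L^{-1}\|_F^2\le n+\sum_{q=1}^{n-1}\|U_q^{-1}\|_F^2\le n^3.$$

The last inequality uses (9) and $\|U^{-1}\|_F^2\ge n$, which holds because each column of $U^{-1}$ has product one with a unit row.

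By Lemma 1, $t$ is admissible. Also, $\|R^{-1}\|\le\|L^{-1}\|\,\|U\|_F\le n^2$. As $x=Ry$, we obtain (10). The residual bounds follow from (4).

(b) Give $r_0$ the components $w_j=t_j/\omega_j(\lambda_j)$ along orthonormal eigenvectors for the $\lambda_j$, and no others. Then $\|\varphi(A)r_0\|=\|Ly\|$. Apply Lemma 1 and (4). □

Theorem 1 describes the set of all convergence curves of a normal matrix. On a logarithmic plot, and up to vertical errors $O(\log n)$, they are obtained by choosing an ordering, solving the inequalities (7), and taking running minima.

The same coupling also compares GMRES directly with the successive removal of eigencomponents.

**THEOREM 2.** *Let $A$ be nonsingular and normal, and let $r_0$ have nonzero components in exactly $d$ eigenspaces. The corresponding eigenvalues can be ordered so that*

$$\|r_j^G\|\le\Big\|\prod_{i=0}^{j-1}(I-A/\lambda_i)\,r_0\Big\|\le(j+1)^{3/2}\|r_j^G\|,\qquad 1\le j<d.$$

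*Proof.* Restricting to the Krylov space, we may take $A$ diagonal of order $d$. Choose $Q$ so that $Q_j$ spans $Ar_0,\dots,A^jr_0$, and order the eigenvalues by Lemma 2. The vector $\omega_j(A)r_0$ lies in $r_0+\operatorname{range}Q_j$ and vanishes on $S_j$. By the Schur complement formula, its entry $i\notin S_j$ has modulus

$$\big|\det\,(Q_j,r_0)[S_j\cup\{i\}]\big|\,\big/\,|\det Q_j[S_j]|.$$

The Gram determinant of $(Q_j,r_0)$ is $\|r_j^G\|^2$. Cauchy–Binet therefore gives

$$\mathbb E\|\omega_j(A)r_0\|^2\le(j+1)\|r_j^G\|^2.$$

For a single $j$, this is the volume sampling bound of [9]. It follows that

$$\mathbb E\sum_{j=1}^{d-1}\frac{\|\omega_j(A)r_0\|^2}{j(j+1)^2\|r_j^G\|^2}\le\sum_{j\ge1}\frac1{j(j+1)}=1.$$

For some ordering, every term on the left is thus at most one. The lower bound is the minimizing property of GMRES. □

## 4. The least eigenvector condition number

Let $f_0\ge\cdots\ge f_k>0$. We say that $A$ *generates* $f$ if $\|r_j^G\|=f_j$, $0\le j\le k$, for some $r_0$. By (2), this prescribes the Galerkin residual norms as well.

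Given $\lambda$, define $t$ by the backward recurrence

$$t_k=f_k,\qquad t_p=\max\Big\{f_p,\ \max_{q>p}\frac{t_q}{n^{3/2}\Omega_{pq}}\Big\},\quad p=k-1,\dots,0. \tag{11}$$

By backward induction, this is the componentwise least admissible sequence with $t\ge f$. Put

$$D(f,\lambda)=\max_{0\le j\le k}\frac{\underline t_j}{f_j},\qquad D(f,\Lambda)=\inf_\lambda D(f,\lambda), \tag{12}$$

where $\lambda$ runs over the sequences of $n$ distinct points of $\Lambda$.

**LEMMA 4.** *Suppose that a nonsingular diagonalizable matrix $A$ with eigenvector matrix $V$ generates $f$. Then there are distinct eigenvalues $\lambda_0,\dots,\lambda_k$ of $A$ and an admissible $t$ such that*

$$f_j\le\underline t_j\le n^4\kappa(V)f_j,\qquad 0\le j\le k.$$

*Proof.* Let $\tilde f_j$ be the GMRES residual norms for the diagonal matrix $V^{-1}AV$ and the vector $V^{-1}r_0$. Then $f_j/\|V\|\le\tilde f_j\le\|V^{-1}\|f_j$. Theorem 1(a) and (5) give an admissible $t$ with

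$$n^{-3/2}\tilde f_j\le\underline t_j\le n^{5/2}\tilde f_j.$$

Multiply $t$ by $n^{3/2}\|V\|$. □

For the converse we must turn an approximate curve into an exact one. A change of inner product can produce any curve [12, 18], and the next lemma lets us control the cost of that change. For a vector $g\ge0$, let $\bar g_j=\max_{i\le j}g_i$.

**LEMMA 5.** *If $g\ge0$ and $g_0>0$, there is a real unit lower triangular matrix $Z_g$ with $Z_gg=\bar g$ and $\kappa(Z_g)\le2n$.*

*Proof.* Call $j$ a record if $g_j=\bar g_j$. For each other $j$, choose a record $i<j$ with $g_i=\bar g_j$, and set $F_{ji}=1-g_j/\bar g_j$. Let the remaining entries of $F$ be zero, and put $Z_g=I+F$. Then $Z_gg=\bar g$.

The nonzero columns of $F$ have record indices and its nonzero rows do not. Hence $F^2=0$ and $Z_g^{-1}=I-F$. Since $\|F\|\le\sqrt k$, we have $\kappa(Z_g)\le(1+\sqrt k)^2\le2n$. □

**THEOREM 3.** *Let $f_0\ge\cdots\ge f_k>0$, and let $\Lambda\subset\mathbb C\setminus\{0\}$ contain at least $n=k+1$ points. Then*

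$$n^{-4}D(f,\Lambda)\le K(f,\Lambda)\le4n^{15/2}D(f,\Lambda).$$

*Proof.* The sequence in Lemma 4 is admissible and dominates $f$, so it dominates the sequence (11). Hence $D(f,\lambda)\le n^4\kappa(V)$, which proves the lower bound.

For the upper bound, fix $\lambda$, take $t$ from (11), and write $D=D(f,\lambda)$. Since $f$ is nonincreasing, $f_j\le\underline t_j\le Df_j$. Choose $w$ so that $\tau_j=t_j$, and define

$$g_j=1/t_j,\qquad g'_0=1/f_0,\qquad g'_j=(f_j^{-2}-f_{j-1}^{-2})^{1/2}\quad(j\ge1).$$

By (2), the $g'_j$ are the reciprocals of the desired Galerkin residual norms. We have $\bar g_j=1/\underline t_j$ and $n^{-1/2}\le f_j\bar g'_j\le1$. Thus $n^{-1/2}\le\bar g'_j/\bar g_j\le D$. The lower triangular matrix

$$Y=Z_{g'}^{-1}\operatorname{diag}(\bar g'_j/\bar g_j)\,Z_g$$

therefore satisfies $Yg=g'$ and $\kappa(Y)\le4n^{5/2}D$. Set

$$V=Y^{-T}L^{-1},\qquad A=V\operatorname{diag}(\lambda)V^{-1},\qquad r_0=Vw.$$

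By Lemma 1, $\kappa(V)\le4n^{15/2}D$.

By (6), $\varphi(A)r_0=y'$, where $y'=Y^{-T}y$. Moreover, $\varphi(0)=g^Ty=g'^Ty'$. Since $Y^{-T}$ is nonsingular and upper triangular, $\deg\varphi\le j$ holds exactly when $y'$ vanishes beyond position $j$. Consequently

$$\|r_j^G\|=\Big(\sum_{i\le j}(g'_i)^2\Big)^{-1/2}=f_j.\qquad\square$$

If $\Lambda$ is finite, one may require the spectrum to be all of $\Lambda$, with any multiplicities, without changing $K(f,\Lambda)$. Indeed, restrict $A$ to the Krylov space of $r_0$, which removes repeated eigenvalues and does not increase the least eigenvector condition number. Then scale $V$ to have norm one and append a diagonal block on which $r_0$ vanishes. The case $|\Lambda|=n$ is the setting of [12] with distinct eigenvalues, in which the entire curve is prescribed.

When the eigenvalues are only confined to a region, the infimum in (12) can be evaluated asymptotically. For a nonempty compact set $E$, let

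$$\varepsilon_d(E)=\min_{\deg\varphi\le d,\ \varphi(0)=1}\ \max_{z\in E}|\varphi(z)|.$$

These numbers are submultiplicative. Hence $\theta=\lim_d\varepsilon_d(E)^{1/d}$ exists, and $\varepsilon_d(E)\ge\theta^d$.

**THEOREM 4.** *Let $E$ be compact with $0<\theta<1$. Then, uniformly over all curves $f_0\ge\cdots\ge f_k>0$,*

$$\log K(f,E)=\max_{0\le p\le q\le k}\log\frac{f_q}{\theta^{\,q-p}f_p}+o(k),\qquad k\to\infty.$$

*Proof.* The hypothesis implies that $E$ is infinite and $0\notin E$. Denote the maximum by $\log\Gamma$. All $o(k)$ terms below are uniform in the indices and depend only on $E$. The standard bound $f_q\le\kappa(V)\varepsilon_{q-p}(E)f_p$ gives $K(f,E)\ge\Gamma e^{-o(k)}$.

For the converse, choose $n$ points of $E$ that maximize the modulus of the Vandermonde determinant. Their Lagrange polynomials are bounded by one on $E$. Let $A$ be diagonal with these eigenvalues, and let $r_0$ be the vector of ones. Then

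$$n^{-1/2}\varepsilon_j(E)\le\|r_j^G\|\le n^{1/2}\varepsilon_j(E),\qquad j\le k.$$

Theorem 1(a) supplies $\lambda$ and an admissible $t$ with $\underline t_j=\theta^je^{o(k)}$.

Let $i\le j$ be an index with $t_i=\underline t_j$. Then $\underline t_i=\underline t_j$, so $j-i=o(k)$. If $i<j$, then (7) gives $t_j\le n^{3/2}C^{j-i}t_i$, where $C=\operatorname{diam}E/\operatorname{dist}(0,E)$. It follows that $t_j=\theta^je^{o(k)}$ for every $j$.

Put $u_j=\max_{q\ge j}f_q\theta^{-q}$. Then $f_j\le u_j\theta^j\le\Gamma f_j$. Since $u$ is nonincreasing, the sequence $u_jt_j$ is still admissible. After multiplication by a common factor $e^{o(k)}$, it lies between $f_j$ and $\Gamma e^{o(k)}f_j$. Hence $D(f,E)\le\Gamma e^{o(k)}$, and Theorem 3 completes the proof. □

For a fixed region, then, the classical eigenvalue bound applied to every stretch of the curve is the only obstruction on the exponential scale. A finite spectrum behaves differently, because each eigenvalue can be used only once.

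## 5. The difficulty of finding the ordering

We now show that, unless P = NP, no quantity computable in polynomial time can replace $D(f,\Lambda)$ in Theorem 3.

**THEOREM 5.** *Fix a positive integer $c$. Given a set $\Lambda$ of $n$ positive rational numbers and a rational curve $f_0>\cdots>f_{n-1}>0$, it is NP-hard to distinguish between the following cases.*

(i) *A real symmetric matrix with spectrum $\Lambda$ generates $f$ exactly.*

(ii) $K(f,\Lambda)\ge2^{n^c}$.

*Proof.* We reduce from numerical matching with target sums, which is strongly NP-complete [11, problem SP17]. An instance consists of integers $\alpha_i,\beta_i,\gamma_i\in[1,P]$, $1\le i\le m$, with $P$ polynomially bounded and $\sum(\alpha_i+\beta_i)=\sum\gamma_i$. The question is whether there are permutations $\sigma,\pi$ with $\alpha_{\sigma(i)}+\beta_i=\gamma_{\pi(i)}$ for all $i$.

Put $n=2m$, $H=2mP$, and $M=2^{n^c}(n+1)^{2n+7}$. Define the *low levels* $2m\alpha_i+i$ and the *high levels* $H+2m\gamma_i+i$. These $n$ integers are distinct, every low level is below every high level, and two levels of the same kind differ by less than $H$. Arrange them as $\ell_0<\cdots<\ell_{n-1}$, and set

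$$f_j=M^{-\ell_j},\qquad\nu_i=H+2m\beta_i-m,\qquad\Lambda=\{2i,\ 2i+M^{-\nu_i}:1\le i\le m\}.$$

The data have polynomially many bits. Call $2i$ and $2i+M^{-\nu_i}$ *partners*. All eigenvalues lie in $[2,n+1]$, and distances between nonpartners lie in $[1,n]$.

*Suppose the matching exists.* Order $\Lambda$ so that the $i$th pair of partners occupies the positions of low level $\sigma(i)$ and high level $\pi(i)$. These levels differ by at least $\nu_i+1$.

Consider any $t$ in the box $f_j/2\le t_j\le2f_j$, and put $w_j=t_j/\omega_j(\lambda_j)$. For $p<q$ we have $t_q/t_p\le4M^{-(\ell_q-\ell_p)}$. In the first formula of (8), the factor $M^{\nu_i}$ occurs only if the partner of $\lambda_q$ is among $\lambda_p,\dots,\lambda_{q-1}$. In that case $\ell_q-\ell_p\ge\nu_i+1$. In all cases, therefore,

$$|L_{qp}|\le4(n+1)^n/M,\qquad\text{and so}\qquad\|L-I\|\le\tfrac14.$$

Also $t_q/t_p\le4/M$, which gives $\tfrac23t_j\le z_j\le t_j$.

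Let $\tilde f_j(t)$ be the MINRES residual norms for $\operatorname{diag}(\lambda)$ and $w$. They are continuous in $t$. By (4) and (6), $t_j/2\le\tilde f_j(t)\le2t_j$. Hence the map $t\mapsto(f_jt_j/\tilde f_j(t))_j$ takes the box into itself. By Brouwer's theorem it has a fixed point, and there $\tilde f=f$. This is case (i).

*Suppose the matching does not exist.* Take any ordering of $\Lambda$. We claim that some pair of partners, say the $i$th, occupies positions $p<q$ with

$$\ell_q-\ell_p\le\nu_i-1. \tag{13}$$

This is clear if a pair occupies two levels of the same kind. Otherwise the ordering defines permutations $\sigma$ and $\pi$. Since the sums agree and the matching fails, $\gamma_{\pi(i)}\le\alpha_{\sigma(i)}+\beta_i-1$ for some $i$. For this $i$,

$$\ell_q-\ell_p\le H+2m(\beta_i-1)+m-1=\nu_i-1.$$

Let $t$ be given by (11), and let $D=D(f,\lambda)$. All the numbers $\Omega$ are at most $n^n$, so (7) implies

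$$t_p\le n^{n+3/2}\underline t_p\le n^{n+3/2}Df_p.$$

For the pair in (13), $\Omega_{pq}\le n^nM^{-\nu_i}$. Therefore

$$M^{1-\nu_i}f_p\le f_q\le t_q\le n^{n+3/2}M^{-\nu_i}t_p\le n^{2n+3}DM^{-\nu_i}f_p.$$

Thus $D\ge Mn^{-2n-3}$ for every ordering. By Theorem 3, $K(f,\Lambda)\ge Mn^{-2n-7}\ge2^{n^c}$, which is case (ii). □

## 6. Counting eigenvalues from plateaus and peaks

### 6.1. Plateaus and outlying eigenvalues

If the spectrum lies in $E$, then any $d$ consecutive GMRES steps multiply the residual norm by at most $\kappa(V)\varepsilon_d(E)$. A slower stretch therefore reveals an eigenvalue outside $E$. That argument does not prevent one eigenvalue from causing many slow stretches. The ordering does, provided the stretches occur at well separated levels.

**THEOREM 6.** *Suppose that a nonsingular diagonalizable matrix $A$ with eigenvector matrix $V$ generates $f_0\ge\cdots\ge f_k>0$. Let $E$ be a nonempty compact set, let $d\ge1$, and let $0\le s_1<\cdots<s_m\le k-d$ satisfy*

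$$\frac{f_{s_i+d}}{f_{s_i}}>n^9\kappa(V)\,\varepsilon_d(E)\quad(i\le m),\qquad\frac{f_{s_{i+1}}}{f_{s_i+d}}<\frac1{n^4\kappa(V)}\quad(i<m). \tag{14}$$

*Then $A$ has at least $m$ distinct eigenvalues outside $E$.*

*Proof.* Take $\lambda$ and $t$ from Lemma 4. We first show that

$$\lambda_p,\dots,\lambda_{p+d}\in E\quad\Longrightarrow\quad\min_{p\le q\le p+d}t_q\le n^5\varepsilon_d(E)\,t_p. \tag{15}$$

Let $\varphi$ attain $\varepsilon_d(E)$, and apply (6) to $\omega_p\varphi$. The resulting vector $y$ is supported in positions $p,\dots,p+d$, where

$$y_q=\tau_p\sum_{l=p}^q(L^{-1})_{ql}\,\varphi(\lambda_l)\,L_{lp}.$$

By Lemma 1, $|y_q|\le n^4\varepsilon_d(E)t_p$. Since $\sum_qy_q/\tau_q=(\omega_p\varphi)(0)=1$, (15) follows.

Choose $p_i\le s_i$ with $t_{p_i}\le n^4\kappa(V)f_{s_i}$. For all $q\le s_i+d$ we have $t_q\ge f_{s_i+d}$. By (15) and the first condition in (14), one of $\lambda_{p_i},\dots,\lambda_{p_i+d}$ lies outside $E$.

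The second condition gives $t_{p_{i+1}}<f_{s_i+d}$, so $p_{i+1}>s_i+d\ge p_i+d$. The $m$ groups of eigenvalues are therefore disjoint. □

### 6.2. Peaks and small eigenvalues

If two curves agree within a factor of two, their values of $D$ agree within a factor of four. Their Galerkin peaks may nevertheless have very different heights, because by (2) those heights depend on how flat the plateaus are. Peak heights can thus be changed at a polynomial cost in $\kappa(V)$. For Hermitian matrices, however, the heights carry further spectral information.

Let $h>1$. We say that $\rho_0,\dots,\rho_k$ has *$m$ peaks of height $h$* if there are indices $0\le s_1<u_1<\cdots<s_m<u_m\le k$, with each $\rho_{s_i}$ finite, such that

$$\rho_{u_i}\ge h\rho_{s_i}\quad(i\le m),\qquad\rho_{u_i}\ge h\rho_{s_{i+1}}\quad(i<m). \tag{16}$$

The peaks are *wide* if (16) also holds with $\rho_{u_i-1}$ in place of $\rho_{u_i}$. The proof below uses test vectors and path estimates of the kind familiar for birth-and-death chains; compare [21].

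**THEOREM 7.** *In* (a) *and* (b), *let $A$ be Hermitian and nonsingular, let $r_k^G\ne0$, and suppose that the Galerkin residual norms have $m$ peaks of height $h$. Eigenvalues are counted with multiplicity.*

(a) *If $A$ is positive definite, it has at least $m$ eigenvalues not exceeding $4\|A\|/h^2$.*

(b) *If the peaks are wide, $A$ has at least $m$ eigenvalues of modulus at most $\sqrt8\,\|A\|/h$.*

(c) *Every sequence of finite positive numbers $\rho_0,\dots,\rho_k$ is the sequence of Galerkin residual norms for a symmetric positive definite matrix $A$ with the following property. For every $h>1$, the number of eigenvalues below $\|A\|/(4n^2h^2)$ is at most the largest number of peaks of height $h$.*

*Proof.* Let $v_j=\pi_j(A)r_0$ be the Lanczos vectors, let $\beta_j=v_{j+1}^*Av_j$, and put $g_j=\pi_j(0)$. The $g_j$ are real and $|g_j|=1/\rho_j$. For $1\le u\le k$, set $\xi_u=\sum_{j<u}g_jv_j$. The three-term recurrence gives

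$$A\xi_u=\beta_{u-1}(g_{u-1}v_u-g_uv_{u-1}). \tag{17}$$

In particular, $\xi_{u'}^*A\xi_u=0$ for $u'\ne u$.

Consider the vectors $x=\sum_{i=1}^m(c_i-c_{i+1})\xi_{u_i}$ with $c_{m+1}=0$. The coefficient of $v_{s_i}$ in $x$ is $c_ig_{s_i}$. These vectors therefore form a space of dimension $m$, and (16) gives

$$\sum_i\frac{|c_i-c_{i+1}|^2}{\rho_{u_i}^2}\le\frac4{h^2}\sum_i\frac{|c_i|^2}{\rho_{s_i}^2}\le\frac4{h^2}\|x\|^2. \tag{18}$$

(a) Put $\eta=\xi_u^*A\xi_u=-\beta_{u-1}g_{u-1}g_u$. By (17) and positive definiteness,

$$\eta^2\le\|A\xi_u\|^2g_u^2\le\|A\|\,\eta\,g_u^2.$$

Thus $\eta\le\|A\|/\rho_u^2$, and (18) gives $x^*Ax\le4\|A\|\,\|x\|^2/h^2$. Apply the minimax principle.

(b) Since $u_{i+1}\ge u_i+2$, the vectors $A\xi_{u_i}$ are orthogonal. Also, $\|A\xi_u\|^2\le\|A\|^2(\rho_{u-1}^{-2}+\rho_u^{-2})$. Using (18) for both $\rho_{u_i}$ and $\rho_{u_i-1}$ gives $\|Ax\|^2\le8\|A\|^2\|x\|^2/h^2$. Apply the minimax principle to $A^2$.

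(c) Put $\rho_{k+1}=0$ and $e_{k+1}=0$, and define

$$A=\sum_{j=0}^ka_ja_j^T,\qquad a_j=\frac{\rho_je_j-\rho_{j+1}e_{j+1}}{(\rho_j^2+\rho_{j+1}^2)^{1/2}},\qquad r_0=\rho_0e_0.$$

This matrix is positive definite, tridiagonal, and unreduced. The $a_j$ of each parity are orthonormal, so $\|A\|\le2$.

The vector $g=(1/\rho_j)_j$ satisfies $(Ag)_j=0$ for $j<k$. For $j\le k$, the $j$th Galerkin residual is a multiple of $e_j$, and its inner product with $g$ equals $g^Tr_0=1$. It is therefore $\rho_je_j$.

Fix $h$, and let $m$ be the largest number of peaks of that height. For $j\le k$, let $I_j$ be the maximal interval in $\{0,\dots,k+1\}$ that contains $j$ and on which $\rho<h\rho_j$. Consider those $I_j$ that do not contain $k+1$.

Any pairwise disjoint family $I_{s_1},I_{s_2},\dots$ of these intervals yields equally many peaks. Indeed, let $u_i$ maximize $\rho$ between $s_i$ and $s_{i+1}$, or to the right of $s_i$ for the last interval. Hence at most $m$ of the intervals are pairwise disjoint. For a finite family of intervals, the least number of points meeting all of them equals the largest number of pairwise disjoint members. There is therefore a set $J\subset\{0,\dots,k\}$ with $|J|\le m$ such that every $I_j$ meets $J\cup\{k+1\}$.

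Let the real vector $x$ vanish on $J$, and put $\psi_j=\rho_jx_j$ and $\psi_{k+1}=0$. Then

$$x^TAx=\sum_{j=0}^k\frac{(\psi_j-\psi_{j+1})^2}{\rho_j^2+\rho_{j+1}^2}.$$

Sum the differences from $j$ to a zero of $\psi$ in $I_j$ and apply Cauchy–Schwarz. This gives $\psi_j^2\le2nh^2\rho_j^2\,x^TAx$. Thus $\|x\|^2\le2n^2h^2\,x^TAx$ on a subspace of codimension at most $m$. Since $\|A\|\le2$, the minimax principle gives (c). □

The residuals of the bidiagonalization algorithm BLanczos studied in [8] are the Galerkin residuals for $AA^*$. Part (a) therefore applies to that algorithm for every nonsingular $A$. If its residual norms show $m$ peaks of height $h$, then $A$ has at least $m$ singular values not exceeding $2\|A\|/h$.

## 7. Conclusions

Up to factors polynomial in the number of steps, we have described all GMRES curves of a nonsingular normal matrix. To the same accuracy, we have found the least eigenvector condition number at which a given curve and a given spectrum can occur together. Both descriptions come from a Galerkin process that identifies one eigenvalue at each step. Its residual norms obey explicit inequalities, and the relation of Cullum and Greenbaum converts them into the norm-minimizing curve.

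The association of eigenvalues with individual plateaus holds for diagonalizable matrices under the conditions (14). The corresponding statement for peaks holds, with small absolute constants, for positive definite matrices, for wide peaks of Hermitian matrices, and for bidiagonalization.

We have not optimized the exponents in Theorems 1, 3, and 6. These results distinguish polynomial from exponential behavior, but they are too coarse to serve as numerical estimates. Nor have we treated rounding errors. In finite precision the Lanczos recurrence can identify an eigenvalue more than once, so an extension would have to allow orderings with repetitions.

## References

[1] M. Arioli, V. Pták, and Z. Strakoš, *Krylov sequences of maximal length and convergence of GMRES*, BIT, 38 (1998), pp. 636–643.

[2] H. Avron and C. Boutsidis, *Faster subset selection for matrices and applications*, SIAM J. Matrix Anal. Appl., 34 (2013), pp. 1464–1499.

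[3] Z. Bai, D. Hu, and L. Reichel, *A Newton basis GMRES implementation*, IMA J. Numer. Anal., 14 (1994), pp. 563–581.

[4] B. Beckermann and A. B. J. Kuijlaars, *Superlinear CG convergence for special right-hand sides*, Electron. Trans. Numer. Anal., 14 (2002), pp. 1–19.

[5] M. Bhargava, *P-orderings and polynomial functions on arbitrary subsets of Dedekind rings*, J. Reine Angew. Math., 490 (1997), pp. 101–127.

[6] P. N. Brown, *A theoretical comparison of the Arnoldi and GMRES algorithms*, SIAM J. Sci. Statist. Comput., 12 (1991), pp. 58–78.

[7] T. Chen and G. Meurant, *Near-optimal convergence of the full orthogonalization method*, arXiv:2403.07259, 2024.

[8] J. Cullum and A. Greenbaum, *Relations between Galerkin and norm-minimizing iterative methods for solving linear systems*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 223–247.

[9] M. Dereziński and M. K. Warmuth, *Reverse iterative volume sampling for linear regression*, J. Mach. Learn. Res., 19 (2018).

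[10] J. Duintjer Tebbens, G. Meurant, H. Sadok, and Z. Strakoš, *On investigating GMRES convergence using unitary matrices*, Linear Algebra Appl., 450 (2014), pp. 83–107.

[11] M. R. Garey and D. S. Johnson, *Computers and Intractability*, W. H. Freeman, San Francisco, 1979.

[12] A. Greenbaum, V. Pták, and Z. Strakoš, *Any nonincreasing convergence curve is possible for GMRES*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 465–469.

[13] A. Greenbaum and Z. Strakoš, *Matrices that generate the same Krylov residual spaces*, in Recent Advances in Iterative Methods, Springer, New York, 1994, pp. 95–118.

[14] M. R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Natl. Bur. Stand., 49 (1952), pp. 409–436.

[15] I. C. F. Ipsen, *Expressions and bounds for the GMRES residual*, BIT, 40 (2000), pp. 524–535.

[16] J. Liesen and P. Tichý, *The worst-case GMRES for normal matrices*, BIT, 44 (2004), pp. 79–98.

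[17] R. Lyons, *Determinantal probability measures*, Publ. Math. Inst. Hautes Études Sci., 98 (2003), pp. 167–212.

[18] P. Matalon and N. Spillane, *Any nonincreasing convergence curves are simultaneously possible for GMRES and weighted GMRES, as well as for left and right preconditioned GMRES*, preprint, 2025.

[19] G. Meurant, *On prescribing the convergence behavior of the conjugate gradient algorithm*, Numer. Algorithms, 84 (2020), pp. 1353–1380.

[20] G. Meurant and J. Duintjer Tebbens, *The role eigenvalues play in forming GMRES residual norms with non-normal matrices*, Numer. Algorithms, 68 (2015), pp. 143–165.

[21] L. Miclo, *On eigenfunctions of Markov processes on trees*, Probab. Theory Related Fields, 142 (2008), pp. 561–594.

[22] H. Sadok, *CMRH: A new method for solving nonsymmetric linear systems based on the Hessenberg reduction algorithm*, Numer. Algorithms, 20 (1999), pp. 303–321.

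[23] R. Shah and J. Urschel, *Entry growth in Gaussian elimination*, preprint (cited from memory and not used in the proofs).

[24] H. A. van der Vorst and C. Vuik, *The superlinear convergence behaviour of GMRES*, J. Comput. Appl. Math., 48 (1993), pp. 327–341.
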